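\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\probn}{\mathbf{P}}
\newcommand{\emp}{\widehat{\mathbf{P}}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cvar}{\mathsf{CV@R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{How many heavy-tailed assets can sample average approximation bear?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Sharp rates for the conditional value-at-risk and other spectral risk measures}
\institute{}
\maketitle

\begin{abstract}
A long-only portfolio of $d$ assets is chosen from $N$ scenarios, and each asset is only known to have a bounded moment of order $q>1$. Uniform convergence of the empirical risk then requires $d\ll N^{q-1}$. We show that sample average approximation (SAA) of the conditional value-at-risk at level $p$ works far beyond this point. It is consistent exactly when $d\ll(pN)^q$, and its guarantees hold with exponential confidence. For fixed $p$ the worst-case error has order $\sqrt{\log d/N}+(d^{1/q}/N)^{(q-1)/q}$. If $q>2$ and the assets are positively associated, as in the factor model of Oliveira and Thompson, the sharp exponent improves from $(q-1)/q$ to $q/(q+1)$. We also find the worst-case underestimation of every spectral risk measure with bounded spectrum. The number of assets it tolerates is set by the weight it gives to the \emph{best} outcomes. For independent assets with a fixed power-law tail, we compute the limit of the SAA value at the critical dimension.
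\end{abstract}

\section{Introduction}

Let $\xi\in\re^d$ be a random vector with law $\probn$ whose coordinates are the losses of $d$ assets. Negative losses are gains. A portfolio is a point $x$ of the simplex
\[Y:=\Big\{x\in\re^d_+:\sum_{j=1}^dx[j]=1\Big\},\]
and its risk is $R(x):=\cvar_p(\langle x,\xi\rangle)$, where \cite{RU}
\begin{equation}\label{eq:cvar}
\cvar_p(Z):=\inf_{\tau\in\re}\Big\{\tau+\frac{\esp(Z-\tau)_+}{p}\Big\}.
\end{equation}
Two basic problems of risk-averse optimization are
\begin{equation}\label{eq:problems}
\min\{\esp\langle x,\xi\rangle:x\in Y,\ R(x)\le\beta\}\qquad\mbox{and}\qquad\min_{x\in Y}R(x).
\end{equation}

\paragraph{Sample average approximation.} Given i.i.d.\ scenarios $\xi_1,\dots,\xi_N$ from $\probn$, the SAA replaces $\probn$ by the empirical measure $\emp$, and $R$ by the corresponding function $\widehat R$. The optimizer may then exploit portfolios that look safer than they are. We measure this by
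\[\U:=\sup_{x\in Y}\big(R(x)-\widehat R(x)\big)_+.\]
In the first problem of \eqref{eq:problems}, every SAA-feasible portfolio has risk at most $\beta+\U$. In the second, the expected excess risk of an SAA solution is at most $\esp\,\U$, because $\esp\widehat R(x)\le R(x)$ for each fixed $x$.

Oliveira and Thompson \cite[Section 4]{OT2} analyze the first problem for heavy-tailed losses made of a common factor and i.i.d.\ noise $v$. Their hypotheses concern moments of $\|v\|_\infty$, and under heavy tails these grow like a power of $d$. This leads to two questions.
\begin{enumerate}
\item If each single asset has $q$ bounded moments, how large can $d$ be before the SAA fails, and what is the error below that threshold?
\item How does the answer depend on the risk measure, and on the dependence between assets?
\end{enumerate}

\subsection{Our contribution}

The conditional value-at-risk looks only at extreme scenarios, so one might expect it to tolerate fewer heavy-tailed assets than the mean. In fact it tolerates more, by a factor of order $N$. For fixed $p\le1/2$, the worst-case order of $\U$ is $\sqrt{\log d/N}$ plus the term in this table.
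\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Setting & Heavy-tail term & $\U\to0$ iff\\
\hline
mean (classical) & $d^{1/q}/N^{(q-1)/q}$ & $d=o(N^{q-1})$\\
$\cvar_p$, arbitrary dependence & $(d^{1/q}/N)^{(q-1)/q}$ & $d=o(N^q)$\\
$\cvar_p$, associated assets, $q>2$ & $(d^{1/q}/N)^{q/(q+1)}$ & $d=o(N^q)$\\
\hline
\end{tabular}
\end{center}
For instance, with bounded variances, accuracy $\epsilon$ takes order $\sqrt d/\epsilon^2$ scenarios for $\cvar_p$ and order $d/\epsilon^2$ for the mean.

Theorem \ref{thm:spectral} places the first two rows inside one formula, valid for all spectral risk measures with bounded spectrum. Theorems \ref{thm:cvar} and \ref{thm:assoc} give the last two rows with explicit dependence on $p$ and on the confidence level. Their lower bounds also hold for the excess risk of \emph{every} minimizer of $\widehat R$. Theorem \ref{thm:limit} shows that the threshold $N^q$ already appears for independent Student-type assets, and gives the exact constant.

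One gap remains. When $q>2$ and $p\to0$, our upper and lower bounds on the sub-Gaussian term differ by a factor of at most $\log d$. The heavy-tail terms match in all parameters.

The mechanism is as follows. A very large loss in the sample only makes the SAA more cautious. The harm comes from very large gains, which we call \emph{jackpots}. A single jackpot can ruin an empirical mean. Its effect on an empirical $\cvar_p$ is limited to removing one scenario from the tail. To remove many scenarios the optimizer must divide its capital among many jackpots, and it can afford about $d^{1/q}$ of them.

\subsection{Earlier bounds}

Finite-sample guarantees for SAA with $\cvar$ under light tails appear in \cite{WA,GJN}. The closest heavy-tailed result is \cite[Theorem 2]{OT2}, which builds on \cite{OT1}. It assumes four moments and has a failure probability that includes a term of order $1/N$. Its error bound contains $\sqrt{g\,\esp\|v\|_\infty^2/N}$, where $g$ is the number of low-risk, high-return assets. Since $\esp\|v\|^2_\infty$ may have order $d^{2/q}$, this requires $N\gg d^{1+2/q}$ when $g$ is proportional to $d$. The entropy-free bounds of Liu and Tong \cite{LT} are also stated through moments of a norm of a random vector.

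The best bound on $\U$ that we know how to extract from existing methods uses symmetrization and contraction (see \cite{LPS} for risk measures) with the Fuk--Nagaev inequality \cite{FN}. For fixed $p$ it gives the first row of the table. No bound on $\sup_Y|R-\widehat R|$ can do better. Indeed, suppose that with probability $1/N$ one uniformly chosen asset loses $(Nd)^{1/q}$, and that all other losses are zero. With probability at least $1/2$, the risk of some asset is then overestimated by order $(Nd)^{1/q}/N$. Our results therefore cover a range where uniform convergence is false.

\begin{remark}
We add some pointers to related work and to ideas we borrow. Deviation bounds for a single empirical $\cvar$ are in \cite{Brown,PJK}. Learning with $\cvar$ under heavy tails is studied in \cite{HH,MMAR}, and efficiency of spectral-risk portfolios in \cite{ZY}. The fragility of $\cvar$ optimization is documented in \cite{LSV}. With unlimited short selling, it breaks down when $d$ is proportional to $N$ \cite{CKM}, which \cite{KV} explains by apparent arbitrage in the sample. Our Example \ref{ex:erase} is a long-only arbitrage of this kind, built from spiky columns like those of Lecu\'e and Mendelson \cite{LM}. The principle that lower deviations need fewer moments than upper ones is central to \cite{LM,Oliveira,OT2}. Repairing a heavy-tailed matrix by discarding a small part of it is the theme of \cite{RV}.
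\end{remark}

\subsection{Organization}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:setup} gives the assumptions and states three probabilistic lemmas. Sections \ref{sec:spectral}, \ref{sec:cvar} and \ref{sec:limit} treat spectral risk measures, the conditional value-at-risk, and independent assets with a fixed law. The lemmas are proved in Section \ref{sec:lemmas}. The Appendix states the published results (A1)--(A6) that we use.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Throughout, $d\ge3$ and $q>1$. We write $[N]:=\{1,\dots,N\}$, and $e_j$ is the $j$-th coordinate vector. The $L^q$ norm of a random variable is $\|Z\|_q$. A vector $z\in\re^N$ is regarded as a random variable under the uniform law on $[N]$, with norm $\|z\|_{q,N}:=(N^{-1}\sum_k|z_k|^q)^{1/q}$. Unless stated otherwise, $c,C>0$ depend only on $q$ and may change between occurrences.

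\subsection{Spectral risk measures}

A \emph{spectrum bounded by $K$} is a nondecreasing function $\varphi:[0,1]\to[0,K]$ with integral $1$. Its risk measure \cite{Acerbi} is
\[\risk(Z):=\int_0^1\varphi(u)\,Q_Z(u)\,du,\]
where $Q_Z$ is the quantile function of the loss $Z$. Small $u$ corresponds to the best outcomes. The mean has $\varphi\equiv1$, and $\cvar_p$ has $\varphi=p^{-1}\one_{[1-p,1]}$ and $K=1/p$. We define $R$, $\widehat R$ and $\U$ from $\risk$ as in the introduction. If the loss vector is $\zeta$ instead of $\xi$, we write $R_\zeta$ and $\widehat R_\zeta$. The following properties are standard.
\begin{enumerate}
\item[(R1)] $\risk$ is monotone, $\risk(Z)\ge\esp Z$, and $\risk(aZ+a')=a\risk(Z)+a'$ for $a\ge0$. Also $|\risk(Z)-\risk(Z')|\le K\|Z-Z'\|_1$.
\item[(R2)] $\risk=\int p\,\cvar_p\,\mu(dp)$ for a measure $\mu$ on $(0,1]$ of mass at most $K$.
\item[(R3)] Put $\omega_r:=\int_{(r-1)/N}^{r/N}\varphi\le\varphi(r/N)/N$. For $z\in\re^N$, $\risk(z)$ is the maximum of $\sum_kw_kz_k$ over all rearrangements $w$ of $(\omega_1,\dots,\omega_N)$.
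\item[(R4)] $\cvar_p(Z)=\max\{\esp[VZ]:0\le V\le1/p,\ \esp V=1\}$. In particular, $\cvar_p$ is $p^{-1/q}$-Lipschitz on $L^q$.
\end{enumerate}

\section{Setup and a decomposition of the sample}\label{sec:setup}

\subsection{Assumptions on the assets}

\begin{assumption}[Moments]\label{as:mom}
$\|\xi[j]-\esp\xi[j]\|_q\le1$ for every $j\in[d]$.
\end{assumption}

Adding a constant vector to $\xi$ does not change $\U$. In upper bounds we therefore assume $\|\xi[j]\|_q\le1$. In lower bounds it suffices, by scaling, to satisfy the assumption with $C$ in place of $1$.

\begin{assumption}[Association \cite{EPW}]\label{as:assoc}
$\mathrm{Cov}(f(\xi),g(\xi))\ge0$ for all bounded, coordinatewise nondecreasing $f$ and $g$.
\end{assumption}

By (A6), this holds for every model with independent factors, nonnegative loadings and independent noise. The model of \cite{OT2} is of this form.

\subsection{Clipped losses, moderate gains and jackpots}

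Fix a real parameter $m\ge2$ and set
\[b:=(N/m)^{1/q},\qquad T:=bm,\qquad\eta:=(m/N)^{1-1/q}=b^{1-q}=T/N.\]
Let $\zeta[j]$ be $\xi[j]$ clipped to $[-b,b]$. We call $\xi[j]$ a \emph{jackpot} if $\xi[j]<-T$. The \emph{moderate gain} is $\gamma[j]:=(-\xi[j]-b)_+\one\{\xi[j]\ge-T\}$. Then
\begin{equation}\label{eq:decomp}
\xi[j]\ \ge\ \zeta[j]-\gamma[j]-|\xi[j]|\,\one\{\xi[j]<-T\}.
\end{equation}
The moment bound gives $\esp|\xi[j]-\zeta[j]|\le\eta$. With (R1) and Markov's inequality,
\begin{equation}\label{eq:bias}
\sup_Y|R-R_\zeta|\le K\eta,\qquad\esp\gamma[j]\le\eta,\qquad N\,\prob\{\xi[j]<-T\}\le m^{1-q}.
\end{equation}
We write $\zeta_k,\gamma_k$ for these vectors in scenario $k$. In Lemmas \ref{lem:clip} and \ref{lem:local}, $\zeta$ may be \emph{any} random vector with $|\zeta[j]|\le b$ and $\|\zeta[j]\|_q\le1$ for all $j$.

\begin{lemma}\label{lem:clip}
Let $t\ge0$ and $\log d+t\le qm$. Put $\Lambda:=\max_j(\emp|\zeta[j]|^q)^{1/q}$.
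\begin{enumerate}
\item[(i)] $\esp\Lambda^q\le q+2$ and $\prob\{\Lambda^q>q+2\}\le e^{-t}$.
\item[(ii)] With probability at least $1-e^{-t}$,
\[\sup_Y|R_\zeta-\widehat R_\zeta|\le CK\Big(\eta+\one\{q>2\}\sqrt{\frac{\log d+t}{N}}\Big).\]
The same bound, with $t=0$, holds in expectation.
\end{enumerate}
\end{lemma}

For the conditional value-at-risk we use the notation
\begin{equation}\label{eq:notation}
n:=pN,\qquad\mathsf g:=\sqrt{\frac{\log d+t}{n}},\qquad\kappa:=\min\big\{p^{-(1/2-1/q)_+},\ \log d\big\}.
\end{equation}
Note that $\kappa=1$ if $q\le2$, and that $\kappa$ is bounded if $p$ is fixed.

\begin{lemma}\label{lem:local}
Let $\risk=\cvar_p$ with $p\le1/2$, and let $\log d+t\le\min\{qm,n/8\}$. With probability at least $1-3e^{-t}$,
\[\sup_Y(R_\zeta-\widehat R_\zeta)\le C\big(p^{-1/q}\kappa\,\mathsf g+\eta/p\big).\]
\end{lemma}

The third lemma says that the moderate gains of each asset add up to no more than a bounded number of the smallest jackpots. There is no logarithmic loss.

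\begin{lemma}\label{lem:gains}
Suppose $\log d\le A\log m$. For $D\subset[N]$ put $\Gamma(D):=\max_j\sum_{k\notin D}\gamma_k[j]$. Then $\esp\Gamma(\emptyset)\le CT$. Moreover, for $t\ge0$, with probability at least $1-e^{-t}$ there is a set $D$ with $|D|\le2+2t$ and $\Gamma(D)\le CT$. Here $C$ depends only on $q$ and $A$.
\end{lemma}

\section{Sharp rates for spectral risk measures}\label{sec:spectral}

\begin{theorem}\label{thm:spectral}
Let $\varphi$ be a spectrum bounded by $K$, and let $3\le d\le N^q$. Up to factors depending only on $q$ and $K$, the supremum of $\esp\,\U$ over all laws satisfying Assumption \ref{as:mom} equals
\begin{equation}\label{eq:rate}
\sqrt{\frac{\log d}{N}}+\Big(\frac{d^{1/q}}{N}\Big)^{1-1/q}+\frac{d^{1/q}}{N}\,\sup_{1/N\le u\le1}\frac{\varphi(u)}{u^{1/q}}.
\end{equation}
\end{theorem}

Assets can be duplicated, so the worst case is nondecreasing in $d$. Hence no bounded spectrum tolerates $d$ of order $N^q$, while all tolerate $d=o(N^{q-1})$. Between these extremes the behavior of $\varphi$ near $0$ decides. For $\varphi(u)=(1+a)u^a$ with $a\ge0$, the condition for $\esp\,\U\to0$ is
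\[d=o\big(N^{\min\{q,\ q-1+aq\}}\big).\]
Mixing $\cvar_p$ with any fixed positive multiple of the mean lowers the threshold from $N^q$ to $N^{q-1}$.

\subsection{Proof of the upper bound}

We first bound the cost of giving the smallest weights to a prescribed set of scenarios.

\begin{lemma}\label{lem:reweight}
Let $z\in\re^N$ and let $D=\{k_1,\dots,k_s\}\subset[N]$, listed in any order. There is a rearrangement $w$ of $\omega$ with $w_{k_r}=\omega_r$ for $r\le s$ and
\[\sum_kw_kz_k\ge\risk(z)-K(2s/N)^{1-1/q}\|z\|_{q,N}.\]
\end{lemma}
\begin{proof}
Let $w^*$ assign $\omega_1,\dots,\omega_N$ in increasing order of $z$, so that it attains $\risk(z)$. Let $w$ assign $\omega_{s+1},\dots,\omega_N$ to the indices outside $D$, in the same relative order. None of those indices loses weight, so the total weight lost is at most $Ks/N$. The total gained is the same. Thus $\sum_k|w_k-w^*_k|\le2Ks/N$ and $\max_k|w_k-w^*_k|\le K/N$. H\"older's inequality gives the claim.\qed
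\end{proof}

Take $m:=2d^{1/q}$. Lemma \ref{lem:clip} applies with $t=0$, and Lemma \ref{lem:gains} with $A=q$. Let $D$ be the set of scenarios that contain a jackpot, listed by decreasing $\|\xi_k\|_\infty$. Put $S:=\sum_k\|\xi_k\|_\infty^q$, so that $\|\xi_{k_r}\|_\infty\le(S/r)^{1/q}$. Let $\nu$ be the largest number of jackpots received by a single asset.

For $x\in Y$, apply Lemma \ref{lem:reweight} to $z_k=\langle x,\zeta_k\rangle$, which has $\|z\|_{q,N}\le\Lambda$. By (R3) and \eqref{eq:decomp},
\begin{align}
\widehat R(x)\ge\sum_kw_k\langle x,\xi_k\rangle\ge{}&\widehat R_\zeta(x)-K\Lambda\Big(\frac{2|D|}{N}\Big)^{1-1/q}-\frac{K\,\Gamma(\emptyset)}{N}\nonumber\\
&-\frac{\nu}{N}\Big(\frac SN\Big)^{1/q}\sup_{1/N\le u\le1}\frac{\varphi(u)}{u^{1/q}}.\label{eq:main}
\end{align}
The three error terms do not depend on $x$. By \eqref{eq:bias}, $\esp|D|\le dm^{1-q}\le m$. H\"older's inequality and Lemma \ref{lem:clip}(i) then bound the mean of the first error term by $CK\eta$. Lemma \ref{lem:gains} gives the same bound for the second. For integers $i\ge q/(q-1)$,
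\[\prob\{\nu\ge i\}\le d\,m^{-i(q-1)}/i!\le1/i!.\]
So $\|\nu\|_{q/(q-1)}\le C$. Since $\esp S\le Nd$, we get $\esp[\nu(S/N)^{1/q}]\le Cd^{1/q}$. Combining \eqref{eq:main} with \eqref{eq:bias} and Lemma \ref{lem:clip}(ii) proves the upper bound.\qed

\subsection{Proof of the lower bound}

We give one example for each term of \eqref{eq:rate}.

\begin{example}[Ordinary fluctuations]
Let the $\xi[j]$ be independent Bernoulli variables with mean $a:=1/(2K)$, and let $\widehat a_j$ be their sample means. From $1=\int\varphi\le\varphi(1-a)+Ka$ we get $\varphi(1-a)\ge1/2$. If $\widehat a_j<a$, then
\[R(e_j)-\widehat R(e_j)=\int_{1-a}^{1-\widehat a_j}\varphi\ \ge\ (a-\widehat a_j)/2.\]
Apply \eqref{eq:reverse} with $s=\log d\le qN$ and use independence. This gives $\esp\,\U\ge c'\sqrt{\log d/N}$, with $c'$ depending on $q$ and $K$.
\end{example}

\begin{example}[Erasing a crash]\label{ex:erase}
We use $d':=d-1$ assets, keeping one in reserve for Section \ref{sec:cvar}. Let $B$ be an event of probability $\pi$, and let $I$ be independent of $B$ and uniform on $[d']$. Set
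\[\xi[j]:=\pi^{-1/q}\,\one_B\,\big(1-d'^{1/q}\one\{I=j\}\big).\]
Then $\|\xi[j]\|_q\le2$, and every portfolio has expected loss
\[\pi^{1-1/q}(1-d'^{1/q-1})\ge c\,\pi^{1-1/q}.\]
Suppose $B$ occurs in $N_B\le d'^{1/q}$ scenarios. For each of them, put weight $1/N_B$ on the asset $I_k$; if $N_B=0$, take any portfolio. The loss is then nonpositive in \emph{every} scenario, so $\widehat R\le0$ and $\U\ge c\,\pi^{1-1/q}$. For $\pi=d'^{1/q}/(2N)$ this happens with probability at least $1/2$, by Markov's inequality.
\end{example}

\begin{example}[Buying past winners]
Fix $u\in[1/N,1]$. If $u>1/4$ or $u>d/(16N)$, then $d^{1/q}\varphi(u)u^{-1/q}/N$ is at most $CK$ times the second term of \eqref{eq:rate}. So assume neither holds. Let $\prob(B)=4u$, let $I$ be independent and uniform on $[d]$, and set
\[\xi[j]:=-H\,\one_B\one\{I=j\},\qquad H:=(d/(4u))^{1/q}.\]
Let $r:=\lceil2uN\rceil\le3uN$. By (A1), with probability at least $1/2$ the event $B$ occurs in at least $r$ scenarios. Let $x$ be the average of $e_{I_k}$ over $r$ of them. Its loss is at most $-H/r$ in those scenarios and nonpositive in the others. Hence
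\[\widehat R(x)\le-\frac Hr\int_0^{r/N}\varphi\le-\frac{H\varphi(u)}{2N}.\]
Under $\probn$, the loss of $x$ is nonzero with probability at most $4ur/d\le u$. Therefore
\[R(x)\ge\varphi(u)\,\probn\langle x,\cdot\rangle=-\frac{4uH\varphi(u)}{d}\ge-\frac{H\varphi(u)}{4N}.\]
So $\esp\,\U\ge H\varphi(u)/(8N)$. Optimizing over $u$ completes the proof of Theorem \ref{thm:spectral}.\qed
\end{example}

\section{The conditional value-at-risk}\label{sec:cvar}

In this section $\risk=\cvar_p$ with $p\le1/2$, and $n,\mathsf g,\kappa$ are as in \eqref{eq:notation}. The spectrum vanishes near $0$, so scenarios with jackpots can be given weight zero. This is what allows exponential confidence.

\begin{theorem}[Arbitrary dependence]\label{thm:cvar}
For $q>1$ there are $c,C>0$ such that the following holds. Let $t\ge1$ and $d^{1/q}+t\le cn$, and put
\[\mathsf h:=\Big(\frac{d^{1/q}+t}{n}\Big)^{1-1/q}.\]
\begin{enumerate}
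\item[(a)] Under Assumption \ref{as:mom}, with probability at least $1-e^{-t}$,
\[\U\le Cp^{-1/q}(\kappa\,\mathsf g+\mathsf h).\]
\item[(b)] For some law satisfying Assumption \ref{as:mom}, with probability at least $ce^{-t}$, every minimizer $\widehat x$ of $\widehat R$ over $Y$ has
\[\min\Big\{\U,\ R(\widehat x)-\min_YR\Big\}\ge cp^{-1/q}(\mathsf g+\mathsf h).\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Associated assets]\label{thm:assoc}
Let $q>2$, and consider only laws satisfying both Assumptions \ref{as:mom} and \ref{as:assoc}. Then both parts of Theorem \ref{thm:cvar} hold with $\mathsf h$ replaced by
\[\mathsf h_+:=\Big(\frac{pd}{n^q}\Big)^{1/(q+1)}.\]
\end{theorem}

The factor $p^{-1/q}$ is the order of the largest risk that a centered asset can have. On this scale, Theorem \ref{thm:cvar} shows that as $n\to\infty$ the SAA is uniformly consistent if and only if $d=o(n^q)$, however $p$ varies.

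\subsection{Proof of the upper bounds}

It suffices to obtain failure probability $Ce^{-t}$, since $t$ can then be increased by a constant.

\paragraph{Choice of $m$.} Let $G:=\{\min_j\xi[j]\ge-T\}$ be the event that a scenario has no jackpot. By \eqref{eq:bias}, $\pi:=\prob(G^c)\le dm^{1-q}/N$.

For Theorem \ref{thm:cvar} take $m:=d^{1/q}+t$. Then $\eta/p=p^{-1/q}\mathsf h$ and $\pi\le m/N$.

For Theorem \ref{thm:assoc} put $\varepsilon:=\max\{\mathsf g,\mathsf h_+\}\le1$ and $m:=n\varepsilon^{q/(q-1)}$. Then $\eta/p=p^{-1/q}\varepsilon$ and $\pi\le pd/(n\varepsilon)^q\le\varepsilon$. Since $q>2$, we have $m\ge n\varepsilon^2\ge\log d+t$. Since $\varepsilon\ge n^{-1/2}$, we also have $m\ge n^{(q-2)/(2q-2)}$, while $d\le n^q$.

In both cases, if $c$ is small, then $2\le m\le N$ and $\pi\le1/16$, and Lemmas \ref{lem:clip}--\ref{lem:gains} apply with $A$ depending only on $q$.

\paragraph{Discarding the jackpots.} Let $\Lambda_0:=(q+2)^{1/q}$ and $a:=4\Lambda_0$. Define $\widetilde\zeta:=\zeta$ on $G$, and $\widetilde\zeta:=(-a,\dots,-a)$ on $G^c$. Let $D_1$ be the set of scenarios with a jackpot. With probability at least $1-6e^{-t}$, all of the following hold:
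\begin{enumerate}
\item $\Lambda\le\Lambda_0$, by Lemma \ref{lem:clip} for $\zeta$;
\item $|D_1|\le2\pi N+t$, by (A1);
\item $\Gamma(D_2)\le CT$ for some $D_2$ with $|D_2|\le2+2t$, by Lemma \ref{lem:gains};
\item $\sup_Y(R_{\widetilde\zeta}-\widehat R_{\widetilde\zeta})\le C(p^{-1/q}\kappa\,\mathsf g+\eta/p)$, by Lemma \ref{lem:local} for $\widetilde\zeta/(1+a)$.
\end{enumerate}
On this event, $D:=D_1\cup D_2$ has at most $N/4$ elements if $c$ is small.

Fix $x\in Y$ and put $z_k:=\langle x,\zeta_k\rangle$. Let $z'$ equal $z$ outside $D$ and $-a$ on $D$. By Markov's inequality, at most $N/4$ indices have $z_k<-a$. So at least $N/2\ge n$ indices outside $D$ have $z_k\ge-a$. Thus the weights $w$ attaining $\risk(z')$ in (R3) can be chosen to vanish on $D$. They are at most $1/n$, so \eqref{eq:decomp} gives
\[\widehat R(x)\ge\sum_kw_k\langle x,\xi_k\rangle\ge\risk(z')-\Gamma(D)/n\ge\risk(z')-C\eta/p.\]
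The vector $z'$ differs from $(\langle x,\widetilde\zeta_k\rangle)_k$ only on $D_2$, and there by at most $|z_k|+a$. By (R1) and H\"older's inequality,
\[\risk(z')\ge\widehat R_{\widetilde\zeta}(x)-\frac{\Lambda_0+a}{p}\Big(\frac{|D_2|}{N}\Big)^{1-1/q}\ge\widehat R_{\widetilde\zeta}(x)-C\eta/p.\]
With item 4 and \eqref{eq:bias}, we conclude that
\begin{equation}\label{eq:reduce}
\U\le C\big(p^{-1/q}\kappa\,\mathsf g+\eta/p\big)+\sup_Y(R_\zeta-R_{\widetilde\zeta})_+.
\end{equation}

\paragraph{The cost of discarding.} In general, (R1) and H\"older's inequality bound the last term of \eqref{eq:reduce} by $(1+a)\pi^{1-1/q}/p$. As $\pi\le m/N$, this is at most $C\eta/p$, which proves Theorem \ref{thm:cvar}(a).

Under association, jackpots cannot concentrate on the bad scenarios. Let $\tau$ be a $(1-p)$-quantile of $\langle x,\widetilde\zeta\rangle$. It attains the infimum in \eqref{eq:cvar}, and $\tau\ge-2(1+a)$ by Markov's inequality. Both $\one_G$ and $(\langle x,\zeta\rangle-\tau)_+$ are bounded nondecreasing functions of $\xi$. Therefore
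\begin{align*}
R_{\widetilde\zeta}(x)&\ge\tau+p^{-1}\esp\big[(\langle x,\zeta\rangle-\tau)_+\one_G\big]\\
&\ge\tau+(1-\pi)\,p^{-1}\esp(\langle x,\zeta\rangle-\tau)_+\ \ge\ \pi\tau+(1-\pi)R_\zeta(x).
\end{align*}
Since $R_\zeta(x)\le p^{-1/q}$, the last term of \eqref{eq:reduce} is at most $C\pi p^{-1/q}\le C\varepsilon p^{-1/q}$. This proves the upper bound of Theorem \ref{thm:assoc}.\qed

\subsection{Proof of the lower bounds}

Suppose we have $d'=d-1$ assets all of whose portfolios have $R\ge\rho$. Suppose also that, on some event, one of these portfolios has $\widehat R\le\rho-\Delta$. Add a riskless asset with constant loss $\rho-\Delta/2$; this preserves association. On that event $\U\ge\Delta$. By (R1), every minimizer of $\widehat R$ gives the riskless asset weight zero, and so has excess risk at least $\Delta/2$. It therefore suffices to produce such a gap $\Delta$ for each term, with probability at least $ce^{-t}$.

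\paragraph{The term $\mathsf g$.} Let $\prob(B)=p$ and $\xi[j]:=p^{-1/q}\one_B\,\delta_j$, where the $\delta_j$ are fair Bernoulli variables, independent of each other and of $B$. This law is associated, and every portfolio has $R=p^{-1/q}/2$. Let $X_j$ count the scenarios with $\xi_k[j]>0$. Taking $\tau=0$ in \eqref{eq:cvar} gives $\widehat R(e_j)\le p^{-1/q}X_j/n$.

By \eqref{eq:reverse}, $N_B\le n$ with probability at least $c$. Given such a value of $N_B$, the $X_j$ are independent and stochastically smaller than a binomial with parameters $(\lfloor n\rfloor,1/2)$. Apply \eqref{eq:reverse} with $s=\log d'+t$. With probability at least $ce^{-t}$ we get $\min_jX_j\le n/2-cn\,\mathsf g$, so $\Delta=cp^{-1/q}\mathsf g$.

\paragraph{The term $\mathsf h$.} Use Example \ref{ex:erase} with $\pi:=\max\{d'^{1/q},t\}/(2N)\le p$. In (R4), take $V=1/p$ on $B$ and $V$ constant elsewhere. This shows that every portfolio has $R\ge\rho$, where $\rho=c\,\pi^{1-1/q}/p$ has order $p^{-1/q}\mathsf h$. If $t\le d'^{1/q}$, then $N_B\le d'^{1/q}$ with probability at least $1/2$. Otherwise $N_B=0$ with probability $(1-\pi)^N\ge e^{-t}$. In both cases some portfolio has $\widehat R\le0$, so $\Delta=\rho$.

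\paragraph{The term $\mathsf h_+$.} Write $\varepsilon:=\mathsf h_+\le1$. We may assume $\varepsilon\ge20/\sqrt n$, since otherwise $\mathsf h_+\le20\,\mathsf g$. Take independent events $B,E_1,\dots,E_{d'}$ with $\prob(B)=p$ and $\prob(E_j)=\varepsilon/d'$, and set
\[\xi[j]:=p^{-1/q}\big(\one_B-n\varepsilon\,\one_{E_j}\big).\]
This is a common factor plus i.i.d.\ noise, so it is associated. Since $(n\varepsilon)^q\varepsilon=pd$, we have $\|\xi[j]\|_q\le3$ and $d\ge(n\varepsilon)^2\varepsilon\ge400\,n\varepsilon$. Taking $V=\one_B/p$ in (R4), every portfolio has
\[R\ge p^{-1/q}(1-n\varepsilon^2/d')\ge p^{-1/q}(1-\varepsilon/200).\]

The number of scenarios in which $B$ and some $E_j$ both occur is binomial with mean at least $n\varepsilon/2$. By (A1) it is at least $r:=\lfloor n\varepsilon/2\rfloor$ with probability at least $1/2$. By Chebyshev's inequality, $N_B\le n+3\sqrt n$ with probability at least $8/9$. When both hold, choose $r$ such scenarios and put weight $1/r$ on a winning asset in each. The loss is then nonpositive in those scenarios. Taking $\tau=0$ in \eqref{eq:cvar},
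\[\widehat R\le p^{-1/q}(N_B-r)/n\le p^{-1/q}(1-3\varepsilon/10).\]
So $\Delta=p^{-1/q}\varepsilon/4$ works. Theorems \ref{thm:cvar} and \ref{thm:assoc} are proved.\qed

\begin{remark}
The term $\mathsf h$ also affects the solutions of the constrained problem in \eqref{eq:problems}. In its construction, give the riskless asset loss $\rho/4$ and let $\beta=\rho/2$, so that Slater's condition holds. The portfolio of Example \ref{ex:erase} strictly beats the riskless asset in every scenario. Hence no SAA solution holds the riskless asset, and all SAA solutions have risk at least $2\beta$.
\end{remark}

\begin{remark}
The power of $d$ comes from the SAA and can be avoided by other methods. If $\|\xi[j]\|_q\le1$ is known, one may clip the data with $m=\log d+t$, a standard device (see \cite{PJK}). Lemma \ref{lem:local} and \eqref{eq:bias} then give Theorem \ref{thm:cvar}(a) for the clipped problem with $\log d$ in place of $d^{1/q}$.
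\end{remark}

\section{Independent assets with a fixed law}\label{sec:limit}

The laws in our lower bounds change with $N$ and $d$. We now show that a single law produces the same threshold. Here $q$ is the tail index, as for a suitably scaled Student variable with $q$ degrees of freedom.

\begin{theorem}\label{thm:limit}
Fix $p\in(0,1)$ and $q>1$, and let $\risk=\cvar_p$. Let the $\xi[j]$ be i.i.d.\ with a fixed law of mean zero such that, as $s\to\infty$,
\[\prob\{\xi[j]<-s\}\sim s^{-q},\qquad\prob\{\xi[j]>s\}=O(s^{-q}).\]
Suppose $N\to\infty$ and $d^{1/q}/N\to\lambda\in(0,\infty)$. Then $\min_YR\to0$, whereas
\[\min_Y\widehat R\to-\lambda/\theta\quad\mbox{in probability}.\]
Here $\theta>0$ is the unique solution of $\esp\min\{W/\theta,1/p\}=1$, and $\prob\{W>s\}=e^{-s^q}$ for $s\ge0$.
\end{theorem}

\begin{proof}
We have $R\ge0$ by (R1), and the loss of the uniform portfolio tends to $0$ in $L^1$. This proves the first claim.

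Let $J_k$ be the asset with the smallest loss in scenario $k$, with ties broken at random. Put $W_k:=d^{1/q}/(-\xi_k[J_k])_+\in(0,\infty]$. The $W_k$ are i.i.d., and the tail assumption shows that they converge in law to $W$. Fix $r\in(1,\min\{q,2\})$. All limits below are in probability.

\emph{Upper bound.} Let $\alpha:=\prob\{W>\theta/p\}$. The equation for $\theta$ reads
\[\esp[W\one\{W\le\theta/p\}]=\theta(1-\alpha/p),\]
so $\alpha<p$. Put $c_k:=W_k\one\{W_k\le\theta/p\}$, $\Sigma:=\sum_kc_k$ and $x:=\Sigma^{-1}\sum_kc_ke_{J_k}$. Then $\Sigma/N\to\theta(1-\alpha/p)$ and
\[\langle x,\xi_k\rangle=-\frac{d^{1/q}}{\Sigma}\one\{W_k\le\theta/p\}+\frac{\rho_k}{\Sigma},\qquad\rho_k:=\sum_{l\ne k}c_l\,\xi_k[J_l].\]
The pairs $(c_l,J_l)_{l\ne k}$ are independent of $\xi_k$. The counts $N_j:=|\{l:J_l=j\}|$ satisfy $\esp\sum_jN_j^r\le\esp\sum_jN_j^2\le N+N^2/d=O(N)$. So (A6), applied conditionally on the other scenarios, gives $\esp|\rho_k|=O(N^{1/r})=o(N)$. By (R1), the terms $\rho_k/\Sigma$ do not affect the limit. Hence
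\[\widehat R(x)\to-\frac{\lambda}{\theta(1-\alpha/p)}\cdot\frac{p-\alpha}{p}=-\frac\lambda\theta.\]

\emph{Lower bound.} Use the decomposition of Section \ref{sec:setup} with exponent $r$ in place of $q$, and with $m:=N^{1-\delta}$, where $\delta:=(q-1)/(4q)$. Normalizing the $r$-th moment changes $b$ and $T$ only by a constant factor. We have $b=O(N^{1/4})$ and $T=o(N)$, and $T$ is at least of order $N^{1-\delta}$. Let $D$ be the set of scenarios containing a jackpot of an asset that has two or more jackpots. Then
\[\esp|D|=O(dN^2T^{-2q})=O(N^{1-(q-1)/2})=o(N).\]
Fix $\theta'<\theta$ and put $v_k:=\min\{W_k/\theta',1/p\}$. The average $N^{-1}\sum_{k\notin D}v_k$ tends to a limit greater than $1$. So, with probability tending to one, the weights $v_k\one\{k\notin D\}$ become admissible in (R4) after multiplication by a factor at most $1$. It is thus enough to bound $N^{-1}\sum_{k\notin D}v_k\xi_k[j]$ from below, uniformly in $j$. We treat the three parts of \eqref{eq:decomp}.

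Each asset has at most one jackpot outside $D$. It contributes at least $-d^{1/q}/(\theta'N)$. The moderate gains contribute at least $-\Gamma(\emptyset)/(pN)$, which tends to $0$ by Lemma \ref{lem:gains}.

For the clipped part, restoring the scenarios of $D$ changes the average by at most $p^{-1}\Lambda(|D|/N)^{1-1/r}$. This tends to $0$ by Lemma \ref{lem:clip}(i). Both $v_k$ and $\zeta_k[j]$ are nondecreasing in $\xi_k$, so (A6) gives $\esp[v_k\zeta_k[j]]\ge\esp v_k\,\esp\zeta_k[j]\to0$. By Hoeffding's inequality and a union bound, all $d$ averages are within $O(b\sqrt{\log d/N})=o(1)$ of their means, with probability tending to one.

Hence $\min_Y\widehat R\ge-\lambda/\theta'-o(1)$. Let $\theta'\uparrow\theta$.\qed
\end{proof}

\section{Proofs of the probabilistic lemmas}\label{sec:lemmas}

Write $f_x:=\langle x,\zeta\rangle$. We will use the following observation twice. Let $z\in\re^N$ and $r\ge1$, and put $g_\tau:=(z-\tau)_+$ for $\tau\ge\tau_0$. If $\tau\le\tau'$, then $g_\tau\ge g_{\tau'}\ge0$, so
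\[\|g_\tau-g_{\tau'}\|_{r,N}^r\le\|g_\tau\|_{r,N}^r-\|g_{\tau'}\|_{r,N}^r.\]
Consequently,
\begin{equation}\label{eq:curve}
\{g_\tau\}_{\tau\ge\tau_0}\mbox{ has an }\epsilon\|g_{\tau_0}\|_{r,N}\mbox{-net with at most }1+\epsilon^{-r}\mbox{ points}.
\end{equation}

\begin{proof}[of Lemma \ref{lem:clip}]
The variable $m\,\emp|\zeta[j]|^q=\sum_k|\zeta_k[j]/b|^q$ is a sum of independent terms in $[0,1]$, with mean at most $m$. By (A1), $\esp e^{m\Lambda^q}\le de^{2m}$. Part (i) follows from the Jensen and Markov inequalities.

For (ii), property (R2) and \eqref{eq:cvar} give $\sup_Y|R_\zeta-\widehat R_\zeta|\le KZ$, where
\[Z:=\sup_{x\in Y,\,\tau\in\re}|(\emp-\probn)(f_x-\tau)_+|.\]
For $\tau<0$ we have $(f-\tau)_+=f_+-(-f)_++(-f-|\tau|)_+-\tau$. To bound $\esp Z$, it therefore suffices to consider $(\pm f_x-\tau)_+$ with $\tau\ge0$.

Symmetrize and condition on the sample. Let $\mathcal V\subset\re^N$ be the convex hull of the $2d$ vectors $\pm(\zeta_k[j])_k$, and let $L$ be their largest Euclidean length. The Gaussian width of $\mathcal V$ is at most $L\sqrt{2\log(2d)}$. By (A4), there are $\mathcal V_i\subset\mathcal V$ with $|\mathcal V_i|\le2^{2^i}$ and
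\[\sup_{z\in\mathcal V}\sum_{i\ge0}2^{i/2}\,\mathrm{dist}(z,\mathcal V_i)\le CL\sqrt{\log d}.\]
For each point of $\mathcal V_i$ take the net \eqref{eq:curve} with $r=2$, $\tau_0=0$ and $\epsilon=2^{-i}$. The union of these nets has at most $2^{2^{i+2}}$ points. It approximates every $(z-\tau)_+$ within $\mathrm{dist}(z,\mathcal V_i)+2^{-i}L$. The chaining bound in (A4) now yields
\[\esp Z\le C\sqrt{\log d}\ \esp L/N\le C\sigma\sqrt{\log d/N},\qquad\sigma^2:=b^{(2-q)_+},\]
where the last step uses (i).

The centered functions in $Z$ are bounded by $2b$ and have variance at most $\sigma^2$. By (A2), with probability at least $1-e^{-t}$,
\[Z\le C\big(\sigma\sqrt{(\log d+t)/N}+bt/N\big).\]
Finally, $bt/N\le q\eta$. If $q>2$ then $\sigma=1$, and if $q\le2$ then $\sigma\sqrt{m/N}=\eta$.\qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:local}]
Lemma \ref{lem:clip}(ii) gives the claim with $p^{-(1/2-1/q)_+}$ in place of $\kappa$. It remains to prove it with $\log d$ in place of $\kappa$, and we may assume $q>2$ and $p\le1/4$.

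Let $s:=\lfloor n/(8\log d)\rfloor\ge1$. Let $Y_s$ be the set of portfolios whose weights are multiples of $1/s$, so that $|Y_s|\le d^s\le e^{n/8}$. Apply (A5) to the measure $(\probn+\emp)/2$. Each $f_x$ is then within $C(1+\Lambda)/\sqrt s$ of some $f_y$ with $y\in Y_s$, in both $L^q(\probn)$ and $L^q(\emp)$. By (R4) and Lemma \ref{lem:clip}(i), replacing $Y$ by $Y_s$ costs at most $Cp^{-1/q}\mathsf g$, except with probability $e^{-t}$.

For $y\in Y_s$ choose $\tau_y$ with $\probn\{f_y>\tau_y\}\le2p\le\probn\{f_y\ge\tau_y\}$. Markov's inequality gives $\tau_y\ge-2$. By (A1) and a union bound, $\emp\{f_y\ge\tau_y\}\ge p$ for all $y\in Y_s$, except with probability $e^{-n/8}\le e^{-t}$. On this event, the empirical infimum in \eqref{eq:cvar} is attained at some $\tau\ge\tau_y$. Hence $R_\zeta(y)-\widehat R_\zeta(y)\le Z'/p$, where
\[Z':=\sup_{g\in\mathcal G}|(\emp-\probn)g|,\qquad\mathcal G:=\{(f_y-\tau)_+:y\in Y_s,\ \tau\ge\tau_y\}.\]

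Put $\widehat p:=\max_{y\in Y_s}\emp\{f_y>\tau_y\}$. By (A1), $\esp\widehat p\le(\log|Y_s|+4n)/N\le5p$. Members of $\mathcal G$ have supports of empirical mass at most $\widehat p$, so
\[\|g-g'\|_{2,N}\le(2\widehat p)^{1/2-1/q}\|g-g'\|_{q,N}\qquad(g,g'\in\mathcal G).\]
They also satisfy $\|g\|_{q,N}\le\Lambda+2$. Cover $\{f_x\}$ using either (A5) or a volumetric net of $Y$, and then apply \eqref{eq:curve} with $\tau_0=-2$. For $\epsilon\le1$, the logarithm of the covering number of $\mathcal G$ in $\|\cdot\|_{q,N}$ at radius $\epsilon(\Lambda+2)$ is thus at most
\[C\min\{\epsilon^{-2}\log d,\ d\log(3/\epsilon)\}.\]
The integral of its square root over $(0,1]$ is at most $C\log^{3/2}d$, as one sees by splitting at $\epsilon=d^{-1/2}$. Symmetrization, Dudley's bound and H\"older's inequality give
\[\esp Z'\le\frac{C\log^{3/2}d}{\sqrt N}\,\esp\big[\widehat p^{\,1/2-1/q}(\Lambda+2)\big]\le\frac{Cp^{1/2-1/q}\log^{3/2}d}{\sqrt N}.\]
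Members of $\mathcal G$ have variance at most $9(2p)^{1-2/q}$, and they are bounded by $2b$ after centering. Apply (A2) and divide by $p$.\qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:gains}]
Let $s:=(q-1)\log m/(2T)$. We have $0\le\gamma[j]\le T$, $\esp\gamma[j]\le\eta$ and $\prob\{s\gamma[j]>1\}\le s^q$. Since $e^y\le1+2y$ on $[0,1]$,
\[\esp e^{s\gamma[j]}\le1+2s\eta+s^qe^{sT}.\]
From $T^q=Nm^{q-1}$ we get $Ns^qe^{sT}=(sT)^qm^{-(q-1)/2}\le C$. Therefore
\[\esp\Gamma(\emptyset)\le s^{-1}\log\esp e^{s\Gamma(\emptyset)}\le s^{-1}(\log d+2sT+C)\le C_1T,\]
where we used $\log d\le A\log m$ and $m\ge2$.

The set $\mathcal A$ of samples with $\Gamma(\emptyset)\le2C_1T$ has probability at least $1/2$. By (A3), with probability at least $1-e^{-t}$ there are two samples in $\mathcal A$ and a set $D$ of at most $2+2t$ indices such that each $\xi_k$ with $k\notin D$ equals the $k$-th scenario of one of the two samples. Moderate gains are nonnegative, so $\Gamma(D)\le4C_1T$.\qed
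\end{proof}

\section*{Appendix}

We state the published results used above. The constants are absolute, except in (A5).

\paragraph{(A1) Binomial estimates.} If $X$ is a sum of independent variables in $[0,1]$, then $\esp e^X\le e^{2\esp X}$ and $\prob\{X\le\esp X/2\}\le e^{-\esp X/8}$. If $X$ is binomial, then $\prob\{X\ge\lfloor\esp X\rfloor\}\ge1/2$. If in addition its success probability is at most $1/2$, then for $s\ge0$,
\begin{equation}\label{eq:reverse}
\prob\Big\{X\le\esp X-c\min\big\{\esp X,\sqrt{s\,\esp X}\big\}\Big\}\ge ce^{-s}.
\end{equation}
For large $\esp X$ this is the reverse Chernoff bound \cite{KY}. For bounded $\esp X$ it follows from $\prob\{X=0\}\ge e^{-2\esp X}$.

\paragraph{(A2) Talagrand's inequality \cite{Bousquet}.} Let $Z=\sup_g|(\emp-\probn)g|$ over a separable class with variances at most $\sigma^2$ and $|g-\probn g|\le M$. With probability at least $1-e^{-t}$, $Z\le2\esp Z+C(\sigma\sqrt{t/N}+Mt/N)$.

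\paragraph{(A3) Control by two points \cite[Section 3.1]{Tal95}.} For an event $\mathcal A$ in a product probability space, let $h(z):=\min_{y,y'\in\mathcal A}|\{k:z_k\notin\{y_k,y'_k\}\}|$. Then $\prob\{h\ge u\}\le2^{-u}\,\prob(\mathcal A)^{-2}$.

\paragraph{(A4) Chaining \cite[Chapter 2]{Tal14}.} Let $0\in\mathcal V\subset\re^N$ be bounded, with the Euclidean distance. Let $\gamma_2(\mathcal V)$ be the infimum of $\sup_{z\in\mathcal V}\sum_i2^{i/2}\mathrm{dist}(z,\mathcal V_i)$ over $\mathcal V_i\subset\mathcal V$ with $|\mathcal V_0|=1$ and $|\mathcal V_i|\le2^{2^i}$. Then $\gamma_2(\mathcal V)\le C\,\esp\sup_{z\in\mathcal V}\langle g,z\rangle$ for a standard Gaussian vector $g$. For a vector $\epsilon$ of independent signs, $\esp\sup_{z\in\mathcal V}|\langle\epsilon,z\rangle|\le C\gamma_2(\mathcal V)$. Dudley's bound states that $\gamma_2(\mathcal V)$ is at most $C$ times the integral of the square root of the metric entropy.

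\paragraph{(A5) Maurey's lemma \cite{Pisier}.} Let $q\ge2$ and let $g_1,\dots,g_d$ have norm at most $L$ in an $L^q$ space. Every convex combination of them is within $C_qL/\sqrt s$ of one whose coefficients are multiples of $1/s$.

\paragraph{(A6) Independent variables.} Coordinatewise nondecreasing functions of independent variables are associated \cite{EPW}. If the $X_j$ are independent and centered and $1\le r\le2$, then $\esp|\sum_jX_j|^r\le2\sum_j\esp|X_j|^r$ \cite{vBE}.

\end{document}
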